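\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\FF{\mathbb{F}}

\begin{document}

\title{Algebraic degree of secure network codes over the one-hop relay network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayashi and Cai showed that a deterministic relay must be non-linear to hide anything in a single transmission over the one-hop relay network. We determine how non-linear it must be. Let the message be uniform on $\FF_q$, and let the relay compute rational functions of degree at most $D\le\sqrt q$ in each input, where division by zero returns zero. Up to an absolute additive constant, the optimal equivocation is $\log D$ under active attacks and $\max\{\frac14\log(qD),\log D\}$ under passive attacks, for every finite field. The largest perfectly secure message set has size $\Theta(D)$. The codes for active attacks come from isogenies of elliptic curves and use division. In general, division is necessary: for some $\varepsilon>0$ and a positive proportion of primes $p$, every polynomial relay of degree at most $p^{1/2+\varepsilon}$ leaks at least $(\frac12+\varepsilon)\log p$ bits, whereas a rational relay of degree at most $\sqrt p$ leaks only $\frac12\log p+O(1)$ bits.
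\end{abstract}

\section{Introduction}
Secure network coding, introduced by Cai and Yeung \cite{CY}, hides a message from an adversary, Eve, who reads some edges of a network. Most known codes are linear, and against a linear code Eve learns nothing more by altering the symbols that she reads \cite{HOKC}. Hayashi and Cai \cite{HC} found a small network on which linear codes are useless. In their one-hop relay network, two edges lead from Alice to a relay without randomness, two edges lead from the relay to Bob, and Eve attacks one edge in each level. When each edge carries one element of $\FF_q$, every scalar linear code reveals the whole message. They also proved that any code leaks at least $\frac12\log q$ bits of a message uniform on $\FF_q$, and their anti-Latin square codes come within $\frac12+o(1)$ bits of this bound.

Vector linear codes for relay networks were analyzed in \cite{CH}. The survey \cite{H} extends the quadratic binary code of \cite{HC} to larger alphabets, where it remains imperfectly secure for passive attacks and insecure for active ones. The combinatorics of anti-Latin squares was developed further in \cite{AHHS,NHGT}.

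These results leave two questions. The first concerns the range between linear relays and arbitrary relays. The impossibility theorem of \cite{HC} covers only the former, while the anti-Latin square codes over $\FF_p$ have degree about $p/4$ or more (Remark \ref{R1}). How much secrecy can a relay of a given degree provide? The second concerns the strength of active attacks. In \cite{HC}, they rule out imperfect security over $\FF_2$, but not over any larger prime field. How much do they cost over a large field when the relay is algebraically simple?

We answer both questions up to an additive constant. Let the relay compute two rational functions of degree at most $D$ in each input, and put
\[
\Delta:=\min\{D,\sqrt q\}.
\]
The encoder and the decoder are unrestricted. Let $h_P(q,D)$ and $h_A(q,D)$ be the optimal equivocations of a message uniform on $\FF_q$ under passive and active attacks. We prove three facts.

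(1) For every prime power $q$ and every $D\ge1$,
\begin{align}
h_A(q,D)&=\log\Delta+O(1),\label{MA}\\
h_P(q,D)&=\max\Big\{\frac14\log(q\Delta),\ \log\Delta\Big\}+O(1).\label{MP}
\end{align}
Thus a bilinear relay can hide about a quarter of the message from a passive Eve, but at most one bit from an active Eve. The gap closes, up to a constant, at $D=q^{1/3}$. Degree of order $\sqrt q$ is necessary and sufficient to come within a constant of the leakage bound of \cite{HC}.

(2) The largest message set that can be sent with perfect secrecy has size $\Theta(\Delta)$, for passive and active attacks alike.

(3) If the relay may not divide, the answer depends on the arithmetic of the field. Over $\FF_p$, polynomial relays of degree at most $\sqrt p$ attain leakage $(\frac12+o(1))\log p$ if and only if $p-1$ or $p+1$ has a divisor between $p^{1/2-o(1)}$ and $\sqrt p$. This condition fails for a positive proportion of primes.

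Table \ref{T1} compares these facts with \cite{HC}.

\begin{table}[h]
\caption{Equivocation of a uniform message in a single transmission (our entries omit $O(1)$ terms)}
\label{T1}
\centering
\begin{tabular}{|l|l|c|c|}
\hline
& relay & passive attack & active attack\\
\hline
\cite{HC} & linear & $0$ & $0$\\
\cite{HC} & arbitrary & $\frac12\log q-O(1)$ & positive for alphabet size $\ge3$\\
\hline\hline
this paper & rational, $D\le q^{1/3}$ & $\frac14\log(qD)$ & $\log D$\\
this paper & rational, $q^{1/3}\le D\le q^{1/2}$ & $\log D$ & $\log D$\\
this paper & rational, $D\ge q^{1/2}$ & $\frac12\log q$ & $\frac12\log q$\\
\hline
\end{tabular}
\end{table}

Several of our tools are borrowed. Lemma \ref{L1} is due to \cite{HC}. Low-degree functions with many large fibers are the basis of the codes of Tamo and Barg \cite{TB}. Ben-Sasson, Carmon, Kopparty, and Levit \cite{BCKL} used isogenies to obtain such functions over every finite field, for fast polynomial arithmetic. Our use of Tverberg's theorem follows its use in quantum error correction by Knill, Laflamme, and Viola \cite{KLV}.

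Fact (3) rests on a bound for the number of solutions of $u(x)=u(y)$ that holds for every polynomial $u$ of degree below $p$ (Lemma \ref{L6}). Counting points on the factors of $u(x)-u(y)$ in this range of degrees is the method of Voloch \cite{Vo}, applied to sparse polynomials in \cite{SV}. Polynomials with very small value sets and degree below $q^{1/4}$ were studied in \cite{GM}. We bound the number of factors by means of Schur rings, which Pakovich and Muzychuk \cite{PM} applied earlier to monodromy groups of polynomials.

Section \ref{S2} fixes the model. Section \ref{S3} proves the upper bounds on secrecy, and Sections \ref{S4} and \ref{S5} construct codes that match them. Section \ref{S6} treats relays without division.

\section{Formulation}\label{S2}
Edges $e(1),e(2)$ lead from Alice to the relay, and edges $e(3),e(4)$ lead from the relay to Bob. Edge $e(i)$ carries one symbol $Y_i\in\FF_q$. The message $M$ is uniform on a finite set $\mathcal M$. A \emph{code} consists of a stochastic encoder $M\mapsto(Y_1,Y_2)$, deterministic relay functions $Y_j=f_j(Y_1,Y_2)$ for $j=3,4$, and a decoder that recovers $M$ from $(Y_3,Y_4)$ with probability one when no symbol is altered.

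The code has \emph{degree at most} $D$, where $D\ge1$, if
\[
f_j(y_1,y_2)=\frac{A_j(y_1,y_2)}{B_j(y_1,y_2)}\qquad(j=3,4)
\]
on $\FF_q^2$, for polynomials $A_j,B_j$ over $\FF_q$ of degree at most $D$ in each variable. We use the convention $a/0=0$. The code is \emph{polynomial} if $B_3=B_4=1$.

Eve reads one edge $e(i)$ with $i\in\{1,2\}$ and then one edge $e(j)$ with $j\in\{3,4\}$. We write $Z$ for her observation and distinguish three attacks.
\begin{itemize}
\item In a \emph{passive} attack, $i$ and $j$ are fixed and nothing is altered.
\item In an \emph{active} attack, she also replaces $Y_i$ by a function of $Y_i$ before it reaches the relay.
\item In an \emph{adaptive} attack, $j$ is a function of $Y_i$. This may be combined with replacement.
\end{itemize}
A randomized attack is a mixture of deterministic ones and is no stronger.

The \emph{equivocation} of a code is the minimum of $H(M|Z)$ over the allowed attacks, and its \emph{leakage} is $\log|\mathcal M|$ minus the equivocation. The code is \emph{perfectly secure} if the leakage is zero. The quantities $h_P(q,D)$ and $h_A(q,D)$ are the suprema of the passive and active equivocations over codes of degree at most $D$ with $|\mathcal M|=q$. Such codes exist, since the relay may simply forward its inputs. Logarithms have base $2$, and all implied constants are absolute.

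\section{Limit of low-degree codes}\label{S3}
We begin by extending the impossibility theorem for linear codes to every degree.

\begin{theorem}\label{Th1}
Every code of degree at most $D$ over $\FF_q$ has the following properties.
\begin{itemize}
\item[(a)] Some active attack satisfies $H(M|Z)\le\log(2D)$. So does some adaptive attack without replacement.
\item[(b)] Some passive attack satisfies
\[
H(M|Z)\le\max\Big\{\frac14\log(4qD),\ \log(2D)\Big\}+\log3.
\]
\item[(c)] If the code is perfectly secure for passive attacks, then $|\mathcal M|\le2D$.
\end{itemize}
\end{theorem}

\subsection{Restriction of the relay to a line}
\begin{lemma}[\cite{HC}]\label{L1}
Let $(Y_1,Y_2)$ have any distribution, and let $M$ be a function of $(Y_3,Y_4)$. Then, for $i=1,2$,
\[
H(M|Y_iY_3)+H(M|Y_iY_4)\le H(Y_{3-i}|Y_i).
\]
In particular, the passive equivocation of any code is at most $\frac12\log q$.
\end{lemma}
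\begin{proof}
The left side is at most $H(Y_4|Y_iY_3)+H(Y_3|Y_i)=H(Y_3Y_4|Y_i)$, and the relay is deterministic.
\end{proof}

Fix $i$ and $j$. Setting $y_i=y$ in $A_j$ and $B_j$ gives two polynomials $a,b$ in the other variable. We call $y\in\FF_q$ \emph{$(i,j)$-degenerate} if $a$ and $b$ are linearly dependent over $\FF_q$.

\begin{lemma}\label{L2}
If $y$ is $(i,j)$-degenerate, then $f_j$ takes at most two values on the line $y_i=y$. Otherwise, $f_j$ takes each value at most $2D$ times on this line. Moreover, either all elements of $\FF_q$ are $(i,j)$-degenerate, or at most $2D$ are.
\end{lemma}
\begin{proof}
In the degenerate case, either $b=0$ and $f_j$ vanishes on the line, or $a=cb$ and its values lie in $\{0,c\}$. In the other case, a point with $f_j=c$ is a root of $b$ or of $a-cb$. Both are non-zero polynomials of degree at most $D$.

Degeneracy means that all $2\times2$ minors of the coefficient matrix of $a,b$ vanish. These minors are polynomials in $y$ of degree at most $2D$, which gives the last claim.
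\end{proof}

\subsection{Proof of Theorem \ref{Th1}}
\noindent{\bf Step (1):} Suppose that Eve has read $Y_1=y$. If $y$ is $(1,3)$-degenerate, at most two values of $Y_3$ are possible, so reading $e(4)$ leaves at most two messages. Otherwise, reading $e(3)$ leaves at most $2D$ values of $Y_2$, and hence at most $2D$ messages. This proves the adaptive part of (a). It also proves (c), because under perfect secrecy every passive observation of positive probability is consistent with all messages.

\smallskip
\noindent{\bf Step (2):} If all elements are $(i,j)$-degenerate for some $(i,j)$, the passive attack on $e(i),e(7-j)$ has $H(M|Z)\le1$. Then (a) and (b) hold, so we exclude this case from now on.

Choose $y^*$ that is not $(1,3)$-degenerate. Eve reads $Y_1$, replaces it by $y^*$, and reads $f_3(y^*,Y_2)$. At most $2D$ values of $Y_2$ remain, and the original pair $(Y_1,Y_2)$ determines $M$. This proves (a).

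\smallskip
\noindent{\bf Step (3):} Let $\Sigma_i$ be the set of elements that are $(i,3)$-degenerate or $(i,4)$-degenerate. Then $|\Sigma_i|\le4D$. Put $J=1$ if $Y_1\in\Sigma_1$, put $J=2$ if $Y_1\notin\Sigma_1$ and $Y_2\in\Sigma_2$, and put $J=0$ otherwise. For each value $r$ of positive probability, define
\[
\beta_r:=\frac14\sum_{i,j}H(M|Y_iY_j,J=r).
\]
Since $H(J)\le\log3$, we have
\[
\min_{i,j}H(M|Y_iY_j)\le\max_r\beta_r+\log3.
\]
Given $J=1$ or $J=2$, one input takes at most $4D$ values and the other takes at most $q$. Adding the two inequalities of Lemma \ref{L1} for the conditional distribution gives $4\beta_r\le\log(4qD)$ for $r=1,2$. Therefore
\begin{equation}\label{split}
\min_{i,j}H(M|Y_iY_j)\le\max\Big\{\frac14\log(4qD),\ \beta_0\Big\}+\log3,
\end{equation}
where $\beta_0:=0$ if $J=0$ does not occur. Lemma \ref{L2} gives $\beta_0\le\log(2D)$, which proves (b). \hfill$\square$

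\section{Code of small degree for passive attacks}\label{S4}
The first term of \eqref{split} comes from inputs on degenerate lines. We attain it with an encoder that uses only such inputs.

\begin{theorem}\label{Th2}
For $1\le D\le q^{1/3}$, there is a polynomial code of degree at most $D$ with $|\mathcal M|=q$ whose passive equivocation is at least $\frac14\log(qD)-O(1)$.
\end{theorem}

\begin{proof}
We may assume that $q$ exceeds an absolute constant. Put $k:=\max\{1,D-3\}\ge D/4$, and choose disjoint sets $\Lambda_3,\Lambda_4\subset\FF_q$ of size $k$.

\smallskip
\noindent{\bf Step (1):} For $j=3,4$, we find a polynomial $P_j$ of degree at most $D$ such that
\begin{itemize}
\item[(A1)] $P_j$ vanishes on $\Lambda_{7-j}$;
\item[(A2)] $P_j$ takes distinct non-zero values on $\Lambda_j$;
\item[(A3)] $P_j$ takes at least $0.6q$ non-zero values on $\FF_q$.
\end{itemize}
If $k=1$, a linear polynomial suffices. Otherwise, let $P_j(x)=Q(x)\prod_{a\in\Lambda_{7-j}}(x-a)$, where $Q$ is a uniformly random polynomial of degree at most $3$. The values of $P_j$ outside $\Lambda_{7-j}$ are uniform and $4$-wise independent. By the Bonferroni inequality, a given $z\ne0$ is a value with probability at least
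\[
\sum_{r=1}^4(-1)^{r-1}\binom{q-k}{r}q^{-r}=\frac58-o(1).
\]
Condition (A2) fails with probability at most $k^2/q=o(1)$. As $5/8>0.6$, some $Q$ satisfies both (A2) and (A3).

\smallskip
\noindent{\bf Step (2):} The relay is
\[
f_j(y_1,y_2):=P_j(y_1)P_j(y_2).
\]
For $z\ne0$, put $\Lambda_j(z):=\{a\in\Lambda_j: z/P_j(a)\in P_j(\FF_q)\}$. By (A3), $\sum_z|\Lambda_j(z)|\ge0.6qk$. Each term is at most $k$, so at least $0.55q$ values $z$ satisfy $|\Lambda_j(z)|\ge k/20$. We identify the messages with $\lceil q/2\rceil$ such pairs $(3,z)$ and $\lfloor q/2\rfloor$ such pairs $(4,z)$. The first coordinate is called the type of the message.

For each message $(j,z)$ and each $a\in\Lambda_j(z)$, fix a solution $x_a$ of $P_j(a)P_j(x_a)=z$. For a fixed message, the $x_a$ are distinct by (A2). Alice draws $L$ uniformly from $\Lambda_j(z)$ and puts $X:=x_L$. She sends $(L,X)$ or $(X,L)$ according to a fair coin. By (A1), we have $Y_j=z\neq0$ and $Y_{7-j}=0$, so Bob recovers the message.

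\smallskip
\noindent{\bf Step (3):} Let Eve read $e(i)$ and $e(7-j)$, and give her the type and the coin as well. On the event $\mathcal E$ that the type is $j$, her second symbol is zero, and her first symbol is $L$ or $X$ according to the coin. We have
\[
H(ML|\mathcal E)=H(MX|\mathcal E)\ge\log\lfloor q/2\rfloor+\log(k/20).
\]
Since $H(L|\mathcal E)\le\log k$ and $H(X|\mathcal E)\le\log q$, it follows that
\[
H(M|L,\mathcal E)\ge\log q-O(1),\qquad H(M|X,\mathcal E)\ge\log k-O(1).
\]
Each of these two cases has probability at least $\frac14(1-1/q)$. Hence $H(M|Z)\ge\frac14\log(qk)-O(1)$.
\end{proof}

For $D=1$, the relay can be taken to be $(y_1y_2,\ (y_1+1)(y_2+1))$. Up to relabeling, this is the binary relay of \cite{HC}, now read over $\FF_q$.

\section{Optimal code for active attacks}\label{S5}
This section supplies the remaining constructions.

\begin{theorem}\label{Th3}
For every prime power $q$ and every $D\ge1$, there are codes of degree at most $D$ with the following properties, even for attacks that are both active and adaptive.
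\begin{itemize}
\item[(a)] One code has $|\mathcal M|=q$ and equivocation at least $\log\Delta-18$.
\item[(b)] Another code is perfectly secure and has $|\mathcal M|\ge2^{-17}\Delta$.
\end{itemize}
\end{theorem}

Since $\log\Delta\ge\frac14\log(q\Delta)$ exactly when $\Delta\ge q^{1/3}$, Theorems \ref{Th1}--\ref{Th3} and Lemma \ref{L1} give the first two facts of the introduction.

\begin{corollary}\label{C1}
Formulas \eqref{MA} and \eqref{MP} hold for every prime power $q$ and every $D\ge1$. In each attack model, the largest message set of a perfectly secure code of degree at most $D$ has size $\Theta(\Delta)$.
\end{corollary}

A special case shows the idea. Suppose that $\FF_q^*$ has elements $\eta_1,\eta_2$ of orders $k,k+1$. For $M\in\{0,\dots,k-1\}$, draw $s$ uniformly from the same set and put $s':=(s+M)\bmod k$. Alice sends a uniformly random pair with product $\eta_1^s\eta_2^{s'}$. The relay outputs $(Y_1Y_2)^k$ and $(Y_1Y_2)^{k+1}$, which carry only $s'$ and only $s$, respectively. This code has degree at most $k+1$ and is perfectly secure with $k$ messages. In a general field such subgroups are missing, and we use elliptic curves instead.

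\subsection{Folding functions}
We call a rational function $u\in\FF_q(x)$ of degree $k$ a \emph{$k$-folding function} if some set $\mathcal X\subset\FF_q$ containing no pole of $u$ satisfies
\[
|\mathcal X|\ge q/4,\qquad|u(\mathcal X)|\le2q/k.
\]
The next construction is that of \cite{BCKL}, with a general degree in place of a power of two.

\begin{lemma}\label{L3}
If $k\le\sqrt q$ is coprime to $q$, a $k$-folding function exists.
\end{lemma}
\begin{proof}
For every integer $t$ coprime to $q$ with $|t|\le2\sqrt q$, some elliptic curve over $\FF_q$ has $q+1-t$ rational points \cite[Theorem 4.1]{Wa}. The two smallest multiples of $k$ that exceed $q$ are at most $q+2k$. Their values of $t$ lie in the allowed range and differ by $k$, so one is coprime to $q$. We obtain a curve $E$ whose number $\nu$ of rational points satisfies $k\mid\nu$ and $q<\nu\le q+2k$.

Choose a subgroup $K\le E(\FF_q)$ of order $k$. The quotient isogeny $\pi:E\to E/K$ is defined over $\FF_q$ and has degree $k$ \cite[Section III.4]{Si}. Take Weierstrass models of both curves. The function $x\circ\pi$ is invariant under negation, so it equals $u\circ x$ for some $u\in\FF_q(x)$. Comparing degrees gives $\deg u=k$.

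The set $\mathcal X:=x(E(\FF_q)\setminus K)$ contains no pole of $u$, and
\[
|\mathcal X|\ge\frac{\nu-k}2\ge\frac q4,\qquad
|u(\mathcal X)|\le\frac\nu k-1\le\frac{2q}k.\qedhere
\]
\end{proof}

\subsection{Construction of the relay}
\begin{lemma}\label{L4}
Let $u$ be $k$-folding, with $k\le\sqrt q$. There are an affine bijection $\alpha$ of $\FF_q$, a set $S\subset\FF_q$, and $\lambda_3,\lambda_4\in\FF_q$ such that the following conditions hold for $u_3:=u$ and $u_4:=u\circ\alpha$.
\begin{itemize}
\item[(B1)] For $j=3,4$, the function $u_j$ has no pole in $S$, and $|u_j(S)|\le2q/k$.
\item[(B2)] The relay
\begin{equation}\label{relay}
f_j(y_1,y_2):=u_j(y_1)+\lambda_ju_j(y_2)\qquad(j=3,4)
\end{equation}
is injective on some $\Omega\subset S^2$ with $|\Omega|\ge2^{-12}q^2$.
\end{itemize}
\end{lemma}
We write \eqref{relay} over the product of the two denominators. Thus it has degree at most $k$, and $f_j=0$ when an input is a pole of $u_j$.

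\begin{proof}
Choose $\alpha$ uniformly, and put $S_0:=\mathcal X\cap\alpha^{-1}(\mathcal X)$. Its expected size is $|\mathcal X|^2/q$. At most $|\mathcal X|(k-1)$ ordered pairs of distinct elements of $\mathcal X$ have equal values of $u$. Also, $\alpha$ maps a pair of distinct elements to a uniformly random such pair. Hence the expected number of unordered pairs in $S_0$ on which both $u_3$ and $u_4$ agree is at most
\[
\frac{|\mathcal X|^2(k-1)^2}{2q(q-1)}\le\frac{|\mathcal X|^2}{2q}.
\]
Delete one element of each such pair. For some $\alpha$, the remaining set $S$ has $|S|\ge|\mathcal X|^2/(2q)\ge q/32$. It satisfies (B1), and $(u_3,u_4)$ is injective on $S$.

Next, choose $\lambda_3,\lambda_4$ independently and uniformly. For $y\in S^2$, write $U_j(y):=(u_j(y_1),u_j(y_2))$. If $U_j(y)\ne U_j(y')$, then $f_j(y)=f_j(y')$ with probability at most $1/q$. For fixed $y$ and $j$, at most $k^2$ points $y'$ satisfy $U_j(y')=U_j(y)$, and only $y'=y$ satisfies this for both $j$. Therefore the expected number of ordered pairs $(y,y')$ with equal relay outputs is at most
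\[
|S|^2\Big(1+\frac{2k^2}q+\frac{|S|^2}{q^2}\Big)\le4|S|^2.
\]
Fix $\lambda_3,\lambda_4$ for which this bound holds. By the Cauchy--Schwarz inequality, the relay has at least $|S|^2/4\ge2^{-12}q^2$ distinct outputs on $S^2$. Let $\Omega$ contain one preimage of each.
\end{proof}

\subsection{Construction of the encoders}
\begin{lemma}\label{L5}
Let $u$ be $k$-folding, with $k\le\sqrt q$. For attacks that are both active and adaptive, there is a code with $|\mathcal M|=q$ and equivocation at least $\log k-16$, and there is a perfectly secure code with $|\mathcal M|\ge2^{-15}k$. Both have degree at most $k$, and both are polynomial if $u$ is a polynomial.
\end{lemma}
\begin{proof}
We use the relay \eqref{relay} and encode distinct messages into disjoint subsets of $\Omega$. Bob can decode by (B2). Put $Y:=(Y_1,Y_2)$ and
\[
w_{ij}(y_1,y_2):=(y_i,\ u_j(y_{3-i})).
\]
Whatever replacement Eve makes on $e(i)$, her observation is a function of $W:=w_{i,j(Y_i)}(Y)$, where $j(Y_i)$ is her choice of the second edge. By (B1), $W$ takes at most $2q^2/k$ values.

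\smallskip
\noindent{\bf Step (1):} The first claim is trivial for $q<2^{13}$. Otherwise, shrink $\Omega$ so that its size is a multiple of $q$ and at least $2^{-13}q^2$. Partition it at random into $q$ classes of equal size, and let Alice send a uniform point of class $M$. Then $Y$ is uniform on $\Omega$.

Two distinct points lie in the same class with probability at most $1/q$. So, for a fixed point, the expected number of points with the same class and the same $i$th coordinate is at most $2$, counting the point itself. By Jensen's inequality, $H(Y|MY_i)$ has expectation at most $1$. Fix a partition with $H(Y|MY_1)+H(Y|MY_2)\le2$. Since $W$ determines $Y_i$,
\begin{align*}
H(M|Z)\ge H(M|W)&=H(Y|W)-H(Y|MW)\\
&\ge\log|\Omega|-\log(2q^2/k)-2\ \ge\ \log k-16.
\end{align*}

\noindent{\bf Step (2):} For perfect secrecy, return to the original $\Omega$. Represent $y\in\Omega$ by concatenating the indicator vectors of the four values $w_{ij}(y)$. These vectors lie in an affine hyperplane of $\mathbb R^d$, where $d\le8q^2/k$.

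Tverberg's theorem \cite{Tv} states that any family of at least $(m-1)d+1$ points in a real affine space of dimension $d-1$ can be partitioned into $m$ parts whose convex hulls share a point. We apply it with $m:=\lceil|\Omega|/d\rceil\ge2^{-15}k$.

Assign one part to each message, and let Alice sample from that part with the convex coefficients of the common point. Then each $w_{ij}(Y)$ has the same distribution for all messages. In particular,
\[
\Pr[Y_i=y,\ u_{j(y)}(Y_{3-i})=c\mid M]
\]
does not depend on $M$, for any $y$ and $c$. Thus $W$, and hence $Z$, is independent of $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th3}]
One of $\lfloor\Delta\rfloor$ and $\lfloor\Delta\rfloor-1$ is a positive integer $k$ coprime to $q$, and $3k\ge k+2>\Delta$. Apply Lemmas \ref{L3} and \ref{L5}.
\end{proof}

\begin{remark}\label{R1}
For a prime $p\ge5$, each row of the systematic anti-Latin squares of \cite{HC} contains one value $(p+1)/2$ times and at least three different values. By Lemma \ref{L2}, those relays have degree at least $(p+1)/4$. Theorem \ref{Th3} attains the same leakage up to a constant with degree at most $\sqrt p$, and it does so for active attacks as well. Our constant is larger, and our encoders are not explicit.
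\end{remark}

\section{Analysis without division}\label{S6}
We now show that the rational functions of Section \ref{S5} cannot always be replaced by polynomials. For a prime $p$, let $\gamma(p,D)$ be the largest integer not exceeding $D$ that divides $p-1$ or $p+1$.

\begin{theorem}\label{Th4}
Let $p$ be a prime and $1\le D<p$. Every polynomial code of degree at most $D$ over $\FF_p$ has passive equivocation at most
\[
\max\Big\{\frac14\log(pD),\ \frac13\log\big(\gamma(p,D)\,p+D^{4/3}p^{2/3}\big)\Big\}+o(\log p)
\]
as $p\to\infty$, uniformly in $D$. If $D\le\sqrt p$, some such code with $|\mathcal M|=p$ has active equivocation at least $\log\gamma(p,D)-16$.
\end{theorem}

\begin{corollary}\label{C2}
Let the message be uniform on $\FF_p$. The following statements hold for passive attacks and for active attacks.
\begin{itemize}
\item[(a)] Along a sequence of primes $p\to\infty$, polynomial codes of degree at most $\sqrt p$ attain leakage $(\frac12+o(1))\log p$ if and only if $\gamma(p,\sqrt p)=p^{1/2-o(1)}$.
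\item[(b)] There are $\varepsilon>0$ and a set of primes of positive lower relative density for which every polynomial code of degree at most $p^{1/2+\varepsilon}$ has leakage at least $(\frac12+\varepsilon)\log p$.
\end{itemize}
\end{corollary}

\subsection{Collisions of a polynomial}
For $u\in\FF_p[x]$, put $N(u):=|\{(x,y)\in\FF_p^2:u(x)=u(y)\}|$. Let $\tau(n)$ be the number of divisors of $n$.

\begin{lemma}\label{L6}
Let $u\in\FF_p[x]$ have degree $n$ with $1\le n<p$, and put $\gamma:=\max\{\gcd(n,p-1),\gcd(n,p+1)\}$. At most $\tau(n)^2\gamma$ of the absolutely irreducible factors of $u(x)-u(y)$ are defined over $\FF_p$, and
\[
N(u)=O\big(\tau(n)^2\gamma p+n^{4/3}p^{2/3}\big).
\]
\end{lemma}

We use two known results.

\smallskip
\noindent(C1) An absolutely irreducible plane curve of degree $d<p$ over the prime field $\FF_p$ has $O(p+d^{4/3}p^{2/3})$ rational points. For $d\le p^{1/4}$ this follows from Weil's bound, and for larger $d$ it is due to Voloch \cite{Vo}.

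\smallskip
The second result concerns Schur rings, for which we refer to \cite[Sections 2--4]{EP}. Let $G$ be a permutation group on a cyclic group, containing all multiplications. The orbits of the stabilizer of $1$ are the \emph{basic sets} of a Schur ring $\mathcal A$. A subgroup that is a union of basic sets is an \emph{$\mathcal A$-subgroup}, and it is a block of $G$. For a basic set $T$, both $\langle T\rangle$ and $\operatorname{rad}T:=\{g:gT=T\}$ are $\mathcal A$-subgroups. For $\mathcal A$-subgroups $R\le U$, the images of the basic sets in $U$ define a Schur ring $\mathcal A_{U/R}$. The setwise stabilizer of $U$ in $G$ acts on $U/R$ by automorphisms of $\mathcal A_{U/R}$.

\smallskip
\noindent(C2) \cite[Theorem 4.1]{EP} Every Schur ring $\mathcal A$ over a finite cyclic group $C$ has one of the following forms.
\begin{itemize}
\item[(i)] There are $\mathcal A$-subgroups $1\ne R'\le U'\ne C$ such that every basic set outside $U'$ is a union of cosets of $R'$.
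\item[(ii)] $C=C_0\times C_1\times\dots\times C_r$, and the basic sets are the products of basic sets of Schur rings over the factors. For $l\ge1$, the basic sets over $C_l$ are $\{1\}$ and $C_l\setminus\{1\}$. The Schur ring over $C_0$ is normal, that is, the multiplications form a normal subgroup of its automorphism group.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{L6}]
We may assume that $u$ is monic. Let $\FF$ be the algebraic closure of $\FF_p$, and let $\mu_n\subset\FF$ be the group of $n$th roots of unity.

\smallskip
\noindent{\bf Step (1):} We describe the factors. Since $p\nmid n$, there is $t\in x+\FF_p[[1/x]]$ with $t^n=u(x)$. Inverting this series gives $x=\xi(t)$ with $\xi\in t+\FF_p[[1/t]]$. The roots of $u(y)-t^n$ are the $n$ distinct series $\xi(\zeta t)$ with $\zeta\in\mu_n$.

Let $G$ be the Galois group of this polynomial over $\FF(t^n)$, viewed as a permutation group on $\mu_n$. The substitutions $t\mapsto\eta t$ with $\eta\in\mu_n$ show that $G$ contains all multiplications. These form an inertia group above $t^n=\infty$.

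The irreducible factors of $u(y)-u(x)$ over $\FF$ are
\[
F_T(x,y):=\prod_{\zeta\in T}\big(y-\xi(\zeta t)\big),
\]
where $T$ runs over the basic sets of the Schur ring $\mathcal A$ of $G$. They are polynomials by Gauss's lemma. Their total degrees sum to $n$, so $F_T$ has total degree $|T|$. Raising coefficients to the $p$th power fixes $\xi$ and sends $F_T$ to $F_{T^p}$, where $T^p:=\{\zeta^p:\zeta\in T\}$. Hence $F_T$ is defined over $\FF_p$ if and only if $T^p=T$.

\smallskip
\noindent{\bf Step (2):} For a basic set $T\ne\{1\}$, put $U:=\langle T\rangle$ and $R:=\operatorname{rad}T$. Then $R$ is a proper subgroup of $U$, so fewer than $\tau(n)^2$ pairs $(U,R)$ occur. To prove the first claim, it suffices to show that each pair comes from at most $\gamma$ sets $T$ with $T^p=T$.

Fix a pair that occurs. The basic set $T/R$ generates $U/R$ and has trivial radical, so $\mathcal A_{U/R}$ is not of form (i). Fix one decomposition of form (ii). Every $T$ belonging to our pair generates $U$, and therefore
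\[
T/R=T_0\times(C_1\setminus\{1\})\times\dots\times(C_r\setminus\{1\}),
\]
where $T_0$ is a basic set that generates $C_0$. The set $T_0$ determines $T$, and $T^p=T$ implies $T_0^p=T_0$. There are at most $m:=|C_0|$ possible sets $T_0$. It remains to show that $T_0^p=T_0$ forces $m\le\gamma$, and we may assume $m>1$.

Let $V\le U$ be the preimage of $C_1\times\dots\times C_r$. It is an $\mathcal A$-subgroup. Let $\Gamma$ be the group induced on $U/V\cong C_0$ by the setwise stabilizer of $U$. We identify $C_0$ with its group of multiplications. By (ii), it is normal in $\Gamma$.

\smallskip
\noindent{\bf Step (3):} We show that each element of $\Gamma$ acts on $C_0$ by conjugation as the identity or as inversion.

The fixed fields of the stabilizers of the blocks $U$ and $V$ lie between $\FF(t^n)$ and $\FF(x)$. By L\"uroth's theorem and total ramification at infinity, they have the form $\FF(s)\subset\FF(w)$, where $w$ is a polynomial in $x$ and $s$ is a polynomial of degree $m$ in $w$. The Galois closure $\mathcal L$ of this extension has group $\Gamma$, and $C_0$ is an inertia group above $s=\infty$. Being normal, $C_0$ is the inertia group of \emph{every} place $P$ of $\mathcal L$ above $s=\infty$. These places have ramification index $m$. Hence $w$ and its conjugates have simple poles at all of them and no other poles.

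For such a place $P$ with uniformizer $\varpi$, define $\theta_P(\sigma):=(\sigma\varpi/\varpi)(P)$. Since $p\nmid m$, this is a faithful character of $C_0$. It satisfies
\[
\theta_{gP}(\sigma)=\theta_P(g^{-1}\sigma g)\qquad(g\in\Gamma).
\]
If $\theta_{gP}=\theta_P$, then $g$ centralizes $C_0$. A regular abelian permutation group is its own centralizer, so $g\in C_0$ and $gP=P$. Thus distinct places have distinct characters.

Fix one of these places $P_0$, and put
\[
z:=\sum_{\sigma\in C_0}\theta_{P_0}(\sigma)\,\sigma(w).
\]
If $w=c\varpi^{-1}+\cdots$ at $P$, then the coefficient of $\varpi^{-1}$ in $z$ is
\[
c\sum_{\sigma\in C_0}\theta_{P_0}(\sigma)\theta_P(\sigma)^{-1}.
\]
This equals $cm\ne0$ for $P=P_0$ and vanishes otherwise. So $z$ has exactly one pole, which is simple, and $\mathcal L=\FF(z)$.

We have $\sigma(z)=\theta_{P_0}(\sigma)^{-1}z$. Hence $C_0$ fixes only the places $z=\infty$ and $z=0$, where its characters are $\theta_{P_0}$ and $\theta_{P_0}^{-1}$. Therefore $\theta_{gP_0}=\theta_{P_0}^{\pm1}$ for each $g\in\Gamma$. By faithfulness, conjugation by $g$ is the identity or inversion.

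It follows that an element of $\Gamma$ fixing the point $1\in C_0$ acts as $\zeta\mapsto\zeta^{\pm1}$. Thus $T_0\subset\{\zeta,\zeta^{-1}\}$ for a generator $\zeta$ of $C_0$. If $T_0^p=T_0$, then $p\equiv\pm1\pmod m$. Since $m\mid n$, we get $m\le\gamma$, which proves the first claim.

\smallskip
\noindent{\bf Step (4):} By (C1) and $\sum_T|T|^{4/3}\le n^{4/3}$, the factors defined over $\FF_p$ have $O(\tau(n)^2\gamma p+n^{4/3}p^{2/3})$ rational points in total. A rational point of any other factor $F_T$ also lies on $F_{T^p}\ne F_T$. By B\'ezout's theorem, there are at most $\sum_T|T|^2\le n^2\le n^{4/3}p^{2/3}$ such points.
\end{proof}

\subsection{Lower bound of leakage for polynomial codes}
\begin{proof}[Proof of Theorem \ref{Th4}]
Let $N$ be the maximum of $N(u)$ over non-constant polynomials of degree at most $D$. By Lemma \ref{L6} and the divisor bound $\tau(n)=n^{o(1)}$,
\[
N\le p^{o(1)}\big(\gamma(p,D)\,p+D^{4/3}p^{2/3}\big).
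\]
The proof of Theorem \ref{Th1} shows that either the equivocation is at most $1$ or \eqref{split} holds. So it suffices to prove $\beta_0\le\frac13\log N$.

Condition on $J=0$ and $Y_i=y$, and write $X:=Y_{3-i}$. Since $B_3=B_4=1$ and $y$ is not degenerate, $Y_3=u(X)$ and $Y_4=v(X)$ for non-constant polynomials $u,v$ of degree at most $D$. Under this conditioning, put
\[
a:=H(Y_4|Y_3)\ge H(M|Y_3),\qquad b:=H(Y_3|Y_4)\ge H(M|Y_4).
\]
Then $H(X)\ge a+b$ and $H(X|Y_3)\ge a$. Let $X'$ be a conditionally independent copy of $X$ given $Y_3$. Since $u(X)=u(X')$,
\[
\log N\ge H(XX')=H(X)+H(X|Y_3)\ge2a+b.
\]
Likewise, $\log N\ge a+2b$. Hence $(a+b)/2\le\frac13\log N$. Averaging over $y$ and $i$ gives the bound on $\beta_0$.

For the last claim, put $k:=\gamma(p,D)\le\sqrt p$. If $k\mid p-1$, then $x^k$ is $k$-folding with $\mathcal X=\FF_p^*$. If $k\mid p+1$, take the Dickson polynomial $u$ of degree $k$, defined by $u(z+z^{-1})=z^k+z^{-k}$. The set $\mathcal X:=\{z+z^{-1}:z^{p+1}=1\}$ lies in $\FF_p$, and it satisfies $|\mathcal X|\ge(p+1)/2$ and $|u(\mathcal X)|\le(p+1)/k$. In both cases, Lemma \ref{L5} applies.
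\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
For $D=\lfloor\sqrt p\rfloor$, Theorem \ref{Th4} bounds the equivocation by
\[
\Big(\max\Big\{\frac49,\ \frac{1+\log_p\gamma(p,\sqrt p)}3\Big\}+o(1)\Big)\log p.
\]
Together with the last claim of that theorem and Lemma \ref{L1}, this proves (a).

The Appendix gives $0<\delta\le1/64$ such that, for a set of primes of positive lower relative density, both $p-1$ and $p+1$ have a prime factor larger than $p^{1/2+\delta}$. For these primes and $D\le p^{1/2+\delta}$, a divisor of $p\pm1$ not exceeding $D$ cannot contain that factor. Hence $\gamma(p,D)\le2p^{1/2-\delta}$, and Theorem \ref{Th4} bounds the equivocation by $(\frac12-\frac\delta3+o(1))\log p$. After discarding finitely many primes, (b) holds with $\varepsilon:=\delta/4$.
\end{proof}

\section{Conclusion}
For a single transmission over the one-hop relay network, we have determined up to an additive constant the equivocation that a deterministic rational relay of each degree can provide. Against an active or adaptive Eve, hiding $b$ bits requires degree $\Omega(2^b)$, and degree $O(2^b)$ suffices for $b\le\frac12\log q-O(1)$. Against a passive Eve, a bilinear relay already hides $\frac14\log q-O(1)$ bits. The advantage of active attacks found over $\FF_2$ in \cite{HC} is therefore unbounded for relays of fixed degree over large fields.

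For a positive proportion of prime fields, forbidding division costs a constant fraction of the equivocation at degree $\sqrt p$. The exact trade-off for polynomial relays over these fields remains open, except for passive attacks with $D\le p^{1/3}$, where Theorems \ref{Th1} and \ref{Th2} match. The trade-off for a chain of several relays is also open.

\appendix
We show that $p-1$ and $p+1$ both have a large prime factor for a positive proportion of primes. The argument combines three standard estimates.

Fix $a\in\{1,-1\}$. For an odd prime $p\le x$, write the largest prime factor of $p+a$ as $x^{\vartheta(p)}$, so that $\vartheta(p)\le1$. Let $\pi(x)$ be the number of primes up to $x$. There is an absolute constant $C\ge1$ such that, for fixed $0<\delta,\eta\le1/4$,
\begin{align}
\sum_{p\le x,\ \vartheta(p)>1/2}\vartheta(p)&=\big(\tfrac12+o(1)\big)\pi(x),\label{G1}\\
|\{p\le x:\tfrac12<\vartheta(p)\le\tfrac12+\delta\}|&\le(C\delta+o(1))\pi(x),\label{G2}\\
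|\{p\le x:\vartheta(p)>1-\eta\}|&\le(C\eta+o(1))\pi(x).\label{G3}
\end{align}
Estimate \eqref{G1} is Goldfeld's consequence of the Bombieri--Vinogradov theorem \cite{Go}. For \eqref{G2}, the Brun--Titchmarsh inequality gives $O(\pi(x)/\ell)$ primes $p\le x$ with $\ell\mid p+a$, and we sum over primes $x^{1/2}<\ell\le x^{1/2+\delta}$. For \eqref{G3}, write $p+a=m\ell$ with $\ell$ prime and $m\le2x^\eta$. For each $m$, the upper bound sieve for the pair $(\ell,m\ell-a)$ gives $O(x/(\varphi(m)\log^2x))$ primes \cite[Chapter 3]{HR}, where $\varphi$ is Euler's function. Finally, $\sum_{m\le2x^\eta}1/\varphi(m)=O(\eta\log x+1)$.

Let $\rho$ be the proportion of primes $p\le x$ with $\vartheta(p)>\frac12+\delta$. The three estimates give
\[
\tfrac12-o(1)\le C\delta+(1-\eta)\rho+C\eta^2.
\]
Choose $\eta:=1/(8C)$ and $\delta:=\eta^2\le1/64$. Then
\[
\rho\ge\frac{1/2-\eta/4}{1-\eta}-o(1)\ge\frac12+\frac\eta4-o(1).
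\]
This holds for both values of $a$. The two sets of primes therefore intersect in a proportion at least $\eta/2-o(1)$, as required.

\end{document}
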